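# Ranking Nodes by Degree with Limited Graph Information: Minimax Rates on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature-driven sampling for graph neural networks selects high-degree nodes without looking at the graph. Wang, Ma, Mateos, and Ruiz justified this for stochastic block models, by showing that the variances of stationary node features follow the degree ordering when the underlying filter is monotone. We extend their theorem to every graph, improve its exponent, and determine how accurately any method can order the degrees. Consider $n$ nodes, edge weights in $[0,1]$, $d$ features, and an unknown power response with smoothness $\beta$ and slope bounded away from zero. For $1\le\beta\le2$, the smallest resolvable gap between normalized degrees has order $\sqrt{\log n/d}+n^{-\beta/2}$, and sorting by variance attains it. For $0\le\beta<1$, it is $\sqrt{\log n/d}+\min\{n^{-1/(3-\beta)},(nd)^{-1/6}\}+n^{-1/2}$, up to a factor $\log^2 n$. In this case sorting by variance is polynomially suboptimal for large $d$, and a smoothed spectral median of the sample covariance attains the rate. When sampling noise dominates, we also find the exact minimax constant.

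## I. Introduction

A graph neural network (GNN) trained on a small graph can often be transferred to a much larger one [2]. This makes the choice of a training subgraph important. The choice is hardest when the edges of the large graph are unknown and only node features are available.

Wang, Ma, Mateos, and Ruiz [1] proposed sorting nodes by the diagonal of $XX^\top$, where $X\in\mathbb R^{n\times d}$ holds stationary features produced by a monotone filter. Their main guarantee [1, Thm. 15] assumes a stochastic block model (SBM) with polylogarithmically many blocks, each of size at least $n^{\delta_2}$. It also assumes a $\beta$-Hölder filter with $0<\beta\le1$, and that $n$ and $d$ are polynomially related. It states that, with high probability, a score gap of $N^{-1+\varepsilon}$ certifies the order of two degrees, where

$$N^{-1}=\max\{n^{-\beta/2},\,n^{-\delta_2},\,d^{-1/2}\}.\tag{1}$$

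We ask whether the block model is needed, which terms of (1) are unavoidable, and whether the diagonal is the right statistic.

**Related work and what is new here.** To our knowledge, (1) is the best existing degree-ordering guarantee for a general unknown monotone filter. Roddenberry and Segarra [5] and He and Wai [6] infer eigenvector centrality from filtered signals. That problem concerns one eigenvector, and the ranking bounds in [5] depend on an eigengap. We assume no eigengap.

Several of our tools are classical. Bounding an entry of a matrix function by moments of a spectral measure is the basis of [7], and vertex spectral measures and local Laplacian moments are used in [8], [9]. Our new score is an M-estimator in the sense of Huber [11]. Koltchinskii [10] proved concentration for entries of smooth functions of a sample covariance, and used orthogonal invariance to analyze and reduce their bias. We use both ideas, but leave the bias in place and show that it does not disturb the ordering. One of our lower bounds uses moment-matched priors, following [12], [13], together with the familiar device of tilting a prior to cancel a normalizing constant.

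**Approach, contributions, and outline.** The proof in [1] compares the Laplacian with its expectation in operator norm. We work instead with its spectral measure at a single node.

In Section III we remove the SBM, the term $n^{-\delta_2}$, and the relation between $n$ and $d$. For responses with slope bounded below, we improve $n^{-\beta/2}$ to $n^{-1/(3-\beta)}$ when $\beta<1$, and show that the diagonal can do no better. For twice continuously differentiable responses the term becomes $n^{-1}$, whereas (1) stops at $n^{-1/2}$.

In Section IV we introduce a score that goes below the limit of the diagonal, even for discontinuous filters. Section V gives lower bounds for all methods and our main result, Theorem 9, which determines the minimax exponent for all $\beta\in[0,2]$ and all $d$. It also derives consequences for trace preservation. Section VI describes what remains open.

## II. Preliminary Background

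### A. Graphs, Filters, and Stationary Features

A graph on $n$ nodes has a symmetric adjacency matrix $A$ with zero diagonal and entries in $[0,1]$. It is unweighted if its entries lie in $\{0,1\}$. Put

$$L=\frac{\operatorname{diag}(A\mathbf 1)-A}{n},\qquad x_i=L_{ii},\qquad P=I-\frac{\mathbf 1\mathbf 1^\top}{n}.$$

Thus $x_i$ is the degree of node $i$ divided by $n$. The matrix $P-L$ is the rescaled Laplacian of the complementary graph, so $0\preceq L\preceq P$. We write $\|\cdot\|$ for the Euclidean and operator norms, $E_i=e_ie_i^\top$, and $\operatorname{ramp}(t)=\min\{\max\{t,0\},1\}$.

We use the stationary model of [1], [3], [4]:

$$X=h(L)X_0,\qquad g=h^2,\qquad \Sigma=\mathbb E[XX^\top]=g(L),\tag{2}$$

where $X_0\in\mathbb R^{n\times d}$ has independent $\mathcal N(0,1/d)$ entries. We scale the power response so that $g:[0,1]\to[0,1]$. Random graphs independent of $X_0$ are covered by conditioning.

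**Definition 1 (Filter classes).** Fix $H\ge1$ and $\kappa\in(0,1)$. For $\beta\in[0,1]$, call $g$ *$\beta$-smooth* if $|g(x)-g(y)|\le H|x-y|^\beta$ for all $x\ne y$. For $\beta\in(1,2]$, require $|g'(x)-g'(y)|\le H|x-y|^{\beta-1}$ instead. The class $\mathcal F_\beta$ consists of the $\beta$-smooth responses with

$$g(y)-g(x)\ge\kappa(y-x)\qquad(0\le x\le y\le1).\tag{3}$$

The class $\mathcal F_0$ imposes no continuity and contains all the others. Some condition like (3) is needed to rank the nodes, since a constant response reveals nothing about the graph. Decreasing responses are treated in Remark 11.

Constants $c,C>0$ may depend on $\beta,H,\kappa$, but not on $n$, $d$, the graph, or the particular response. Limits are taken as $n\to\infty$.

### B. Gaussian Estimates

Let $Z$ be an $n\times d$ standard Gaussian matrix. We use the following standard facts.

- **(G1)** With probability at least $1-2e^{-t}$, $|\chi_d^2-d|\le2\sqrt{dt}+2t$ [14].
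- **(G2)** For $p\le q$, all singular values of a $p\times q$ standard Gaussian matrix are within $\sqrt p+t$ of $\sqrt q$, with probability at least $1-2e^{-t^2/2}$ [15]. Hence, for an absolute constant $C_0\ge1$, the bound $\|ZZ^\top-dI\|\le C_0(\sqrt{nd}+n)$ holds both in expectation and with probability at least $1-2e^{-n/2}$.
- **(G3)** If $F$ is $\ell$-Lipschitz in Frobenius norm, then $\mathbb P(|F(Z)-\mathbb EF(Z)|>u)\le2e^{-u^2/(2\ell^2)}$ [16].
- **(G4)** For symmetric $B$, $|\operatorname{tr}B(ZZ^\top-dI)|\le C\|B\|_F(\sqrt{dt}+t)$ with probability at least $1-2e^{-t}$. This is Bernstein's inequality [16] after diagonalizing $B$.
- **(G5)** If $d/\log n\to\infty$ and $\vartheta>0$ is fixed, each of the two events $\pm(\chi_d^2-d)\ge2\sqrt{\vartheta d\log n}$ has probability $n^{-\vartheta+o(1)}$. This is the moderate deviation principle [17, Sec. 3.7].

### C. Problem Statement

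A ranking rule is a possibly randomized map from $X$ to scores $\hat s\in\mathbb R^n$. It knows neither the graph nor $g$.

**Definition 2 (Resolution).** The resolution of a score vector is the largest degree gap that it fails to order:

$$\operatorname{res}(\hat s)=\max\{x_i-x_j:\ \hat s_i\le\hat s_j\}.$$

The minimax resolution $R_\beta(n,d)$ is the infimum of all $r$ for which some rule satisfies $\mathbb P(\operatorname{res}(\hat s)>r)\le1/4$ for every $n$-node graph and every $g\in\mathcal F_\beta$.

## III. Fine Alignment via Local Spectral Moments

Let $\mu_i$ be the spectral measure of $L$ at node $i$. It is the probability measure on $[0,1]$ such that $[F(L)]_{ii}=\int F\,d\mu_i$ for every function $F$. The graph enters our upper bounds only through the identities

$$\int\lambda\,d\mu_i=x_i,\qquad \int(\lambda-x_i)^2\,d\mu_i=\sum_{j\ne i}L_{ij}^2\le\frac1n.\tag{4}$$

**Lemma 3 (Diagonal approximation on any graph).** Let $g$ be $\beta$-smooth. Then

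$$|\Sigma_{ii}-g(x_i)|\le Hn^{-\beta/2}.\tag{5}$$

Suppose also that $\beta\le1$ and $g$ is nondecreasing, and extend $g$ by its endpoint values outside $[0,1]$. Then, for every $r>0$,

$$g(x_i-r)-\frac{Hr^{\beta-2}}n\le\Sigma_{ii}\le g(x_i+r)+\frac{Hr^{\beta-2}}n.\tag{6}$$

*Proof.* For $\beta\le1$, integrate $|g(\lambda)-g(x_i)|\le H|\lambda-x_i|^\beta$ and apply Jensen's inequality with (4). For $\beta>1$, first subtract $g'(x_i)(\lambda-x_i)$, whose integral is zero. This proves (5).

For (6), note that

$$g(\lambda)\le g(x_i+r)+Hr^{\beta-2}(\lambda-x_i)^2.$$

Indeed, this follows from monotonicity if $\lambda\le x_i+r$. Otherwise it follows from smoothness and $(\lambda-x_i)^\beta\le r^{\beta-2}(\lambda-x_i)^2$. Integrating gives the upper bound, and the lower bound is symmetric. ∎

Let $s_i=(XX^\top)_{ii}$ be the diagonal score of [1], and define

$$\nu=\begin{cases}1/(3-\beta),&0\le\beta\le1,\\ \beta/2,&1\le\beta\le2.\end{cases}$$

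**Theorem 4 (The diagonal reflects degree on every graph).** Fix any graph, any $d\ge1$, and $\delta\in(0,1)$. Put $t=\log(2n/\delta)$ and $\xi=2\sqrt{t/d}+2t/d$. The following statements hold with probability at least $1-\delta$.

(a) Let $g$ be nondecreasing and $\beta$-smooth, and put $\zeta=\xi+Hn^{-\beta/2}$. Then $\max_i|s_i-g(x_i)|\le\zeta$. Every pair with $s_i-s_j>2\zeta$ has $x_i>x_j$. If $0<\beta\le1$, every such pair also satisfies

$$x_i-x_j\ge\big((s_i-s_j-2\zeta)/H\big)^{1/\beta}.$$

(b) If $g\in\mathcal F_\beta$, then

$$\operatorname{res}(s)\le\frac{2\xi}\kappa+\Big(2+\frac{2H}\kappa\Big)n^{-\nu}.$$

*Proof.* Each $s_i$ has the law of $\Sigma_{ii}\chi_d^2/d$, and $\Sigma_{ii}\le1$. By (G1) and a union bound, $\max_i|s_i-\Sigma_{ii}|\le\xi$ with probability at least $1-\delta$. Together with (5), this gives (a), and also (b) for $\beta\ge1$.

Let $\beta<1$ and $r=n^{-1/(3-\beta)}$, so that $r^{\beta-2}/n=r$. If $s_i\le s_j$ and $x_i-x_j>2r$, then (3) and (6) give

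$$\kappa(x_i-x_j-2r)\le g(x_i-r)-g(x_j+r)\le2\xi+2Hr.$$

This proves (b). ∎

Part (a) does not use (3). With $\delta=n^{-\tau}$, it contains the degree-ordering guarantee of [1], because $\zeta=o(N^{-1+\varepsilon})$ under the assumptions made there. For $\beta<1$, the next example shows that the exponent in (b) is exact for the diagonal score, however large $d$ is.

**Example 5 (An unweighted graph that misleads the diagonal).** Let $\beta<1$, let $n$ be large, and set

$$r=c_1n^{-1/(3-\beta)},\quad m=\lfloor n/4\rfloor,\quad k=\lceil rn\rceil,\quad q=\lceil m/2\rceil+k.$$

Take a $q$-regular bipartite graph with sides of size $m$, and join an extra node $1$ to all of one side. Put node $2$ in a separate clique on $m+k$ nodes. Leave the remaining nodes isolated. Then $r/2\le x_2-x_1\le r$.

On vectors of the first component that are constant on each side, $nL$ acts as

$$\begin{pmatrix}m&-m&0\\-1&q+1&-q\\0&-q&q\end{pmatrix}.$$

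Put $\Delta=2q-m$ and $J=\sqrt{\Delta^2+2m+1}\sim2rn$. The eigenvalues of this matrix are $0$ and $\lambda_\pm=m+(\Delta+1\pm J)/2$. Let $p=\mu_1(\{\lambda_+/n\})$. Computing the $(1,1)$ entry of $nL(nL-\lambda_-I)$ gives

$$p\lambda_+J=m(m+1-\lambda_-)\ge\frac{m(J-\Delta)}2\ge\frac{m^2}{2J}.$$

Thus $p\ge c_2/(nr^2)$ for an absolute constant $c_2$.

Now take

$$g(x)=\kappa x+(1-\kappa)r^\beta\operatorname{ramp}\Big(\frac{x-(m+k)/n}{r}\Big)\in\mathcal F_\beta.$$

The ramp vanishes on the spectrum of the clique. It equals one at $\lambda_+/n$, since $\lambda_+\ge m+2k$. Hence

$$\Sigma_{11}-\Sigma_{22}\ge(1-\kappa)c_2r^{\beta-2}/n-\kappa r>0$$

for small $c_1$. The scores $s_1$ and $s_2$ are independent, so $\mathbb P(\operatorname{res}(s)\ge r/2)\ge1/2$ for every $d$.

## IV. Robust Alignment via a Spectral Median

The score $s_i$ is the mean of the spectral measure of $XX^\top$ at node $i$. In Example 5 it is misled by a small mass that the filter moves a long way. We therefore replace the mean by a smoothed median.

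### A. Ranking Algorithm

Set $K=256C_0$, with $C_0$ from (G2), and assume $d\ge K^2n$ throughout this section. Define

$$\eta=K\sqrt{n/d}\le1,\qquad \psi(u)=\arctan(u/\eta).$$

**Algorithm 1 (Smoothed spectral median).**

1. Draw an independent $n\times d$ matrix $X_0'$ with independent $\mathcal N(0,1/d)$ entries.
2. Form $\hat\Gamma=(X+X_0')(X+X_0')^\top$.
3. For each node $i$, return the root $\hat\theta_i$ of $F_i(\theta)=[\psi(\hat\Gamma-\theta I)]_{ii}$.

Each $F_i$ decreases strictly from $\pi/2$ to $-\pi/2$, so its root is unique. The added noise places the spectrum of $\Gamma=\mathbb E\hat\Gamma=I+\Sigma$ in $[1,2]$. After forming $\hat\Gamma$, the algorithm needs one eigendecomposition and $n$ scalar root searches. It does not use $\beta$, $H$, or $\kappa$.

### B. Nodewise Guarantees

The function $\psi$ varies on the same scale as $\|\hat\Gamma-\Gamma\|$, so the bias of $F_i$ cannot be neglected. The next lemma shows that one slowly varying function describes this bias at all nodes.

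**Lemma 6 (Common bias).** There are functions $b_\theta:\mathbb R\to[-\frac1{16},\frac1{16}]$, depending on $\Gamma$, such that

$$\mathbb E\,\psi(\hat\Gamma-\theta I)=\psi(\Gamma-\theta I)+b_\theta(\Gamma).$$

Each $b_\theta$ is $1/(16\eta)$-Lipschitz, and $\theta\mapsto b_\theta(t)$ is continuous for each $t$.

*Proof.* We have $\psi(u)=\int_0^\infty e^{-\eta s}\sin(su)\,ds/s$. Duhamel's formula for the derivative of the matrix exponential then gives, for symmetric $B,B',E$,

$$\|D\psi(B)[E]\|\le\frac{\|E\|}\eta,\qquad \|D\psi(B)[E]-D\psi(B')[E]\|\le\frac{\|B-B'\|\,\|E\|}{\eta^2}.\tag{7}$$

Work in an eigenbasis of $\Gamma$. There $\Gamma=\operatorname{diag}(t_1,\dots,t_n)$, and $\hat\Gamma$ has the law of $\Gamma^{1/2}W\Gamma^{1/2}$ with $W=ZZ^\top/d$. By (G2), $w:=\mathbb E\|W-I\|\le\eta/128$. Consider

$$B(t)=\mathbb E\,\psi(\Gamma^{1/2}W\Gamma^{1/2}-\theta I)-\psi(\Gamma-\theta I)$$

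as a function of $t\in[1,2]^n$. The law of $W$ is invariant under signed permutations. Therefore $B(t)$ is diagonal, and $B_{aa}(t)=B_{bb}(t)$ whenever $t_a=t_b$. By (7), $\|B(t)\|\le2w/\eta\le1/16$.

Next,

$$\partial_{t_a}(\Gamma^{1/2}W\Gamma^{1/2})-E_a=\frac{E_a(W-I)\Gamma^{1/2}+\Gamma^{1/2}(W-I)E_a}{2\sqrt{t_a}},$$

and the right side has norm at most $\sqrt2\|W-I\|$. Using both bounds in (7),

$$\|\partial_{t_a}B\|\le\sqrt2\,w/\eta+2w/\eta^2\le4w/\eta^2.$$

Move the coordinate $t_a$ until it equals $t_b$, at which point the two diagonal entries agree. This shows that

$$|B_{aa}(t)-B_{bb}(t)|\le\frac{8w}{\eta^2}|t_a-t_b|\le\frac{|t_a-t_b|}{16\eta}.$$

At the actual spectrum of $\Gamma$, set $b_\theta(t_a)=B_{aa}(t)$. Interpolate linearly between eigenvalues and extend by constants outside them. Continuity in $\theta$ follows from dominated convergence. ∎

**Theorem 7 (Degree ordering without continuity).** For every graph, every $g\in\mathcal F_0$, and $d\ge K^2n$, Algorithm 1 satisfies

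$$\operatorname{res}(\hat\theta)\le C\big((nd)^{-1/6}+n^{-1/2}\big)$$

with probability at least $1-Ce^{-cn^{1/3}}$.

*Proof.* Set

$$r=\frac{64K}\kappa\big((nd)^{-1/6}+n^{-1/2}\big),\qquad p=\frac1{nr^2},\qquad m=\frac18\min\Big\{\frac{\kappa r}\eta,1\Big\}.$$

Since $nr^2\ge64$ and $r^3\ge64\eta/(\kappa n)$, we have $p\le m/8$. Since $d\ge n$, we also have $m\ge n^{-1/3}/8$. Fix a pair with $x_i-x_j>3r$. We find a deterministic threshold that separates its two scores.

*Choice of threshold.* Let $t_0$ be the midpoint of $1+g(x_j+r)$ and $1+g(x_i-r)$. By (3), these two numbers differ by at least $\kappa r$. By Lemma 6 and the intermediate value theorem, there is a $\theta$ such that

$$\Psi(t)=\psi(t-\theta)+b_\theta(t)$$

vanishes at $t_0$. Then $|\psi(t_0-\theta)|\le1/16$, so $|t_0-\theta|\le\eta/2$.

For $|t-t_0|\le\eta/2$ we have $\psi'(t-\theta)\ge1/(2\eta)$, so $\Psi$ increases there at rate at least $1/(4\eta)$. For $t\ge t_0+\eta/2$ we have $\Psi(t)\ge1/4-2/16=1/8$. The same argument applies to the left of $t_0$. Consequently,

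$$\Psi(t)\ge m\ \text{ for }t\ge t_0+\kappa r/2,\qquad \Psi(t)\le-m\ \text{ for }t\le t_0-\kappa r/2.$$

Also, $|\Psi|\le2$ everywhere.

*Separation in expectation.* By (4) and Chebyshev's inequality, each $\mu_l$ gives mass at most $p$ to $\{|\lambda-x_l|>r\}$. Hence

$$\mathbb EF_i(\theta)=\int\Psi(1+g(\lambda))\,d\mu_i\ge(1-p)m-2p\ge m/2.$$

Likewise, $\mathbb EF_j(\theta)\le-m/2$.

*Concentration.* Write $\hat\Gamma=\Gamma^{1/2}ZZ^\top\Gamma^{1/2}/d$. On the convex set $\{\|Z\|\le3\sqrt d\}$, (7) shows that $F_l(\theta)$ is Lipschitz in $Z$ with constant $12/(\eta\sqrt d)\le n^{-1/2}$. By (G2), the complement of this set has probability at most $2e^{-d/2}$.

Compose $F_l(\theta)$ with the Euclidean projection onto the set. The result is globally $n^{-1/2}$-Lipschitz, and the mean changes by at most $2\pi e^{-d/2}<m/4$. By (G3),

$$\mathbb P\big(|F_l(\theta)-\mathbb EF_l(\theta)|\ge m/2\big)\le2e^{-nm^2/32}+2e^{-d/2}.$$

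Outside these events for $l=i,j$, we have $F_i(\theta)>0>F_j(\theta)$, and therefore $\hat\theta_i>\theta>\hat\theta_j$. A union bound over all pairs gives $\operatorname{res}(\hat\theta)\le3r$ with the stated probability. ∎

## V. Fundamental Limits of Degree Ordering

Three separate obstacles limit every ranking rule.

**Proposition 8 (Lower bounds).**

(a) *Sampling noise.* If $d/\log n\to\infty$ and $d=o(n^2\log n)$, then
$$R_\beta(n,d)\ge\frac{4-o(1)}\kappa\sqrt{\frac{\log n}d}.$$
This holds even for unweighted graphs and a known linear response.

(b) *Unknown filter.* For large $n$ and every $d$, $R_\beta(n,d)\ge cn^{-\max\{\beta,1\}/2}$.

(c) *Hidden eigenvectors.* Let $\beta<1$ and
$$r=\min\{n^{-1/(3-\beta)},(nd)^{-1/6}\}/\log^2n.$$
For large $n$ and every $d$ such that $r\ge n^{-1/2}$, we have $R_\beta(n,d)\ge r/5$. This holds even if the response is known.

*Proof.* See the Appendix. ∎

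These bounds match those of Sections III and IV. Define $\rho_\beta(n,d)=\min\{1,\sqrt{\log n/d}+\ell_\beta(n,d)\}$, where

$$\ell_\beta(n,d)=\begin{cases}\min\{n^{-1/(3-\beta)},(nd)^{-1/6}\}+n^{-1/2},&0\le\beta<1,\\ n^{-\beta/2},&1\le\beta\le2.\end{cases}$$

**Theorem 9 (Minimax resolution).** For all sufficiently large $n$ and all $d\ge1$,

$$c\,\rho_\beta(n,d)\le R_\beta(n,d)\le C\rho_\beta(n,d)\qquad(1\le\beta\le2),$$

$$\frac{c\,\rho_\beta(n,d)}{\log^2n}\le R_\beta(n,d)\le C\rho_\beta(n,d)\qquad(0\le\beta<1).$$

Moreover, for any $\beta\in[0,2]$, if $d/\log n\to\infty$ and $d=o(n^{2\nu}\log n)$, then

$$R_\beta(n,d)=\frac{4+o(1)}\kappa\sqrt{\frac{\log n}d}.\tag{8}$$

The diagonal score attains (8), and (8) remains true if only unweighted graphs are allowed.

*Proof.* Theorem 4(b) and the trivial bound $\operatorname{res}\le1$ give

$$R_\beta\le C\min\{1,\sqrt{\log n/d}+n^{-\nu}\}.$$

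This is the required upper bound for $\beta\ge1$. It also suffices when $\beta<1$ and $d<K^2n$, since then $n^{-\nu}\le n^{-1/3}\le C(nd)^{-1/6}$. In the remaining case, use whichever of Theorems 4 and 7 gives the smaller bound.

For the lower bound, there is a constant $K_1$ such that $R_\beta\ge\sqrt{\log n/d}$ whenever $n\ge K_1$ and $K_1\log n\le d\le n^2\log n/K_1$. Otherwise a sequence of counterexamples would contradict Proposition 8(a). A rule can discard features, so $R_\beta$ is nonincreasing in $d$, and thus $R_\beta\ge c$ for smaller $d$. For larger $d$, we have $\sqrt{\log n/d}\le\sqrt{K_1}/n$, which Proposition 8(b) covers. Hence $R_\beta\ge c\min\{1,\sqrt{\log n/d}\}$ for every $d$.

Parts (b) and (c) of Proposition 8 supply the other terms. If $r<n^{-1/2}$ in (c), then (b) already gives $R_\beta\ge cr$. Finally, (8) follows from Proposition 8(a) and Theorem 4(b) with $\delta=1/4$. ∎

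For $\beta<1$, the theorem describes four regimes, listed here without logarithmic factors.

| Number of features | Minimax resolution | Attained by |
|---|---|---|
| $d\le n^{2/(3-\beta)}$ | $d^{-1/2}$ | diagonal score |
| $n^{2/(3-\beta)}\le d\le n^{(3+\beta)/(3-\beta)}$ | $n^{-1/(3-\beta)}$ | diagonal score |
| $n^{(3+\beta)/(3-\beta)}\ll d\le n^2$ | $(nd)^{-1/6}$ | Algorithm 1 |
| $d\ge n^2$ | $n^{-1/2}$ | Algorithm 1 |

For example, at $\beta=1/2$ the bound (1) never goes below $n^{-1/4}$. The diagonal score in fact reaches $n^{-2/5}$, and Algorithm 1 reaches the optimal $n^{-1/2}$.

In [1], degree ordering serves to preserve the Laplacian trace under sampling. A resolution bound gives two such guarantees.

**Corollary 10 (Trace preservation).** Fix scores with $\operatorname{res}(\hat s)\le r$.

(a) A set $S$ of $k$ highest-scoring nodes satisfies $\sum_{i\in S}x_i\ge\max_{|S'|=k}\sum_{i\in S'}x_i-kr$.

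(b) Let $n$ be even, and suppose $D:=n^{-1}\sum_i|x_i-\operatorname{median}(x)|>r$. Set $v_i=1$ on the higher-scoring half of the nodes and $v_i=-1$ on the rest. For $\gamma\in(0,1)$ and $0<t\le\min\{D-r,\gamma^{-1}-1\}$, keep each node $i$ independently with probability $\gamma(1+tv_i)$. The expected trace of the combinatorial Laplacian of the induced subgraph exceeds its value under uniform sampling at rate $\gamma$ by at least $\gamma^2n^2t(D-r)$.

*Proof.* For (a), match the nodes of $S'\setminus S$ to those of $S\setminus S'$. Each exchange loses at most $r$.

For (b), part (a) with $k=n/2$ gives $v^\top A\mathbf 1\ge n^2(D-r)$. The expected trace is $\gamma^2(\mathbf 1+tv)^\top A(\mathbf 1+tv)$, and $|v^\top Av|\le n^2$. The gain over $t=0$ is therefore at least $\gamma^2n^2(2t(D-r)-t^2)\ge\gamma^2n^2t(D-r)$. ∎

**Remark 11 (Decreasing responses).** The theorems also hold for decreasing responses, with the scores reversed. The upper bounds use only (4), so they apply to $I-L$ and $x\mapsto g(1-x)$. For the lower bounds, complement every graph and replace $g(x)$ by $g(1-x)$. This preserves the covariance on $\mathbf 1^\perp$. In each construction, the component along $\mathbf 1$ still has the same law under all competing hypotheses.

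## VI. Discussion

### A. Implications for Induced Subgraphs

In [1, Cor. 16] it is asserted that keeping the highest-scoring nodes beats uniform sampling in Laplacian trace. For induced subgraphs this needs a further hypothesis. Take an SBM with blocks of sizes $n/3$ and $2n/3$, edge probability $1/2$ between the blocks, and no edges inside them. With $g(x)=(1+x)/2$ and $d=n$, the top third of the scores is the smaller block with high probability, and that block spans no edge. The randomized rule in Corollary 10(b) avoids this problem whenever the spread of the degrees exceeds the resolution.

### B. Remaining Gaps

For $\beta<1$, a factor of at most $\log^2n$ separates our bounds in the two middle regimes. Also, parts (b) and (c) of Proposition 8 use weighted graphs. The upper bounds, the constant (8), and Example 5 all apply to unweighted graphs. We do not know whether knowledge that the graph is unweighted can improve the rate outside the range where sampling noise dominates.

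## VII. Conclusions

Feature variances reflect node degrees on every graph, because the Laplacian spectral measure at a node concentrates around its degree. Sorting by variance is rate-optimal for Lipschitz and smoother responses, and it has the optimal constant when sampling noise dominates. For rougher responses it stalls at $n^{-1/(3-\beta)}$. Up to logarithms, no rule does better until there are $n^{(3+\beta)/(3-\beta)}$ features. Beyond that point, a smoothed spectral median attains the optimal exponent.

## Appendix

### A. Proof of Proposition 8(a)

Fix $\varepsilon\in(0,1)$. Take $g(x)=1-\kappa+\kappa x$, which lies in every $\mathcal F_\beta$, and set

$$k=\Big\lfloor\frac{4(1-\varepsilon)n}\kappa\sqrt{\frac{\log n}d}\Big\rfloor,\qquad a=\frac{\kappa k}n.$$

Then $k\to\infty$ and $k=o(n)$. Fix a set $B$ of $k$ nodes. For each set $T\subset B^c$ of size $\lfloor(n-k)/2\rfloor$, delete from the complete graph all edges between $T$ and $B$. The covariance is

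$$\Sigma_T=I-\frac\kappa n\mathbf 1\mathbf 1^\top-\frac\kappa n\sum_{l\in T,\,b\in B}(e_l-e_b)(e_l-e_b)^\top\succeq(1-\kappa)I.$$

Scores with resolution below $k/n$ identify $T$ as the $|T|$ lowest-scoring nodes of $B^c$. Under a uniform prior on $T$, maximum likelihood has the largest probability of identifying $T$. So it suffices to show that, with probability $1-o(1)$, some other set has strictly larger likelihood than the true one.

Take $j\in T$ and $i\in B^c\setminus T$, and let $T'=(T\setminus\{j\})\cup\{i\}$. Then

$$\|\Sigma_{T'}-\Sigma_T-a(E_j-E_i)\|_F=2\kappa\sqrt k/n=o(a).$$

For $l\notin B$ we have $\|\Sigma_Te_l-e_l\|\le n^{-1/2}+2k/n$, and hence $\|\Sigma_T^{-1/2}e_l-e_l\|=o(1)$. Conjugating by $\Sigma_T^{-1/2}$ and expanding the inverse gives

$$Q:=I-\Sigma_T^{1/2}\Sigma_{T'}^{-1}\Sigma_T^{1/2}=a(E_j-E_i)+N_{ij},\qquad\max_{i,j}\|N_{ij}\|_F=o(a).$$

Under $T$, the matrix $Z=\sqrt d\,\Sigma_T^{-1/2}X$ is standard Gaussian. The log-likelihood ratio of $T'$ to $T$ is

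$$\tfrac12\operatorname{tr}(QZZ^\top)+\tfrac d2\log\det(I-Q)=\tfrac12\operatorname{tr}Q(ZZ^\top-dI)-\tfrac{da^2}2(1+o(1)).$$

Apply (G4) to each $N_{ij}$ with $t=3\log n$. With probability $1-o(1)$, for all pairs at once, the log-likelihood ratio equals

$$\tfrac a2\big(\|Z_j\|^2-\|Z_i\|^2\big)-\tfrac{da^2}2+o(\log n),$$

where $Z_l$ is row $l$ of $Z$.

The squared row norms are independent $\chi_d^2$ variables, and both $T$ and $B^c\setminus T$ have size of order $n$. By (G5), with probability $1-o(1)$ some pair has $\|Z_j\|^2-\|Z_i\|^2\ge(4-o(1))\sqrt{d\log n}$. For that pair, the log-likelihood ratio is at least

$$\big(8\varepsilon(1-\varepsilon)-o(1)\big)\log n>0.$$

Thus $R_\beta\ge k/n$ for large $n$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

### B. Proof of Proposition 8(b)

The two remaining constructions perturb the complete graph with all weights $1/2$. Let

$$f=\frac{Pe_1}{\|Pe_1\|},\qquad \mathcal V=\{v:\ v_1=0,\ \mathbf 1^\top v=0\}.$$

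Then $\mathbf 1^\perp$ is the orthogonal sum of $\operatorname{span}(f)$ and $\mathcal V$.

**Lemma 12 (Admissible perturbations).** Let $\Phi=\alpha ff^\top+fv^\top+vf^\top+N$, where $v\in\mathcal V$ and $N$ is symmetric with range in $\mathcal V$. Suppose that $|\alpha|\le1/16$, and that all entries of $v$ and $N$ are at most $1/(16n)$ in absolute value. Then $P/2+\Phi$ is the rescaled Laplacian of a graph, and

$$x_1-x_2=\alpha\frac{n-2}{n-1}-2f_2v_2-N_{22}.$$

*Proof.* We have $f_1=\sqrt{1-1/n}$ and $f_j=-1/\sqrt{n(n-1)}$ for $j\ne1$. So every off-diagonal entry of $\Phi$ is at most $1/(4n)$ in absolute value, and the weights $A_{jl}=1/2-n\Phi_{jl}$ lie in $[0,1]$. Since $\Phi\mathbf 1=0$, their rescaled Laplacian is $P/2+\Phi$. Finally, $x_1-x_2=\Phi_{11}-\Phi_{22}$. ∎

Choose a unit vector $u\in\mathcal V$ with $u_2=0$ and $\|u\|_\infty\le2/\sqrt n$. Put $\tau=1/(32\sqrt n)$ and $\delta=c_1\tau^{\max\{\beta,1\}}$, with $c_1\le1/4$ small. By Lemma 12,

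$$L_\pm=P/2+\tau(fu^\top+uf^\top)\pm\delta(ff^\top+uu^\top)$$

are rescaled Laplacians with $\pm(x_1-x_2)\ge\delta/2$. The vectors $f+u$ and $f-u$ are eigenvectors of $L_\pm$, with eigenvalues $\frac12+\tau\pm\delta$ and $\frac12-\tau\pm\delta$. On their orthogonal complement the two Laplacians agree and have eigenvalues $0$ and $\frac12$.

Fix a smooth even function $\chi$ that equals $1$ on $[3/4,5/4]$ and is supported in $\{1/2\le|t|\le2\}$. Define

$$g_\pm(x)=\frac12+\frac{1+\kappa}2\Big[x-\frac12\mp\delta\,\chi\Big(\frac{x-1/2}\tau\Big)\Big].$$

For small $c_1$ we have $\kappa\le g_\pm'\le1$, and $g_\pm$ takes values in $[0,1]$. If $\beta>1$, the $(\beta-1)$-Hölder constant of $g_\pm'$ is at most $C\delta/\tau^\beta\le1$. Hence $g_\pm\in\mathcal F_\beta$.

Evaluating on the eigenvalues shows that $g_+(L_+)=g_-(L_-)$, so the data have the same law in the two models. One of the events $\{\hat s_1\le\hat s_2\}$ and $\{\hat s_2\le\hat s_1\}$ has probability at least $1/2$. Therefore $R_\beta\ge\delta/2$. ∎

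### C. Proof of Proposition 8(c)

We construct one response and two priors on graphs. The priors order nodes $1$ and $2$ in opposite ways, but produce nearly the same law of the data. Set

$$k=\lceil\log n\rceil,\qquad \sigma=nr^3\log^{7/2}n,\qquad \epsilon=rk^2/\sigma.$$

The definition of $r$ and the assumption $nr^2\ge1$ give, uniformly in $d$,

$$\sigma=o(r^\beta),\qquad \sigma\big(1+\sqrt{d/n}\big)\le2\log^{-5/2}n,\qquad \epsilon\le\frac{C}{nr^2\log^{3/2}n}=o(1).\tag{9}$$

In particular, $r=o(\sigma)$.

**Step 1: Matching moments.** For $1\le j\le k$, define

$$t_j=\frac{\sigma j^2}{k^2},\qquad c_j=2(-1)^{j+1}\frac{\binom{2k}{k+j}}{\binom{2k}k},\qquad z_j^\pm=\Big(\frac{r\max\{\mp c_j,0\}}{t_j}\Big)^{1/2}.$$

The finite difference of order $2k$ annihilates polynomials of degree below $2k$. Applying this to the even powers gives $\sum_jc_j=1$ and $\sum_jc_jt_j^m=0$ for $1\le m<k$. Therefore

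$$\sum_jt_j^m\big[(z_j^-)^2-(z_j^+)^2\big]=\begin{cases}r,&m=1,\\0,&2\le m\le k.\end{cases}\tag{10}$$

Since $|c_j|\le2$, we also have $\|z^\pm\|^2\le2\epsilon\sum_jj^{-2}\le4\epsilon$.

For $U=[u_1,\dots,u_k]$ with columns in $\mathcal V$, let

$$M_\pm(U)=\pm\frac r2ff^\top+\sum_jt_j(u_j+z_j^\pm f)(u_j+z_j^\pm f)^\top.$$

By the case $m=1$ of (10), the number $a=f^\top M_\pm f$ is the same for both signs. It does not depend on $U$.

Let $\mathcal A$ be the set of $U$ whose singular values lie in $[1/2,2]$. For $U\in\mathcal A$ and large $n$, the spectrum of $M_\pm$ lies in $[-r/2,10\sigma]$.

**Step 2: Constructing the graphs.** Take

$$g(x)=\tfrac12+\kappa(x-\tfrac12)+10\sigma\operatorname{ramp}\big(\kappa(x-\tfrac12)/r-1\big).$$

Its $\beta$-Hölder constant is at most $\kappa+10\sigma/r^\beta$. By (9), $g\in\mathcal F_\beta$ for large $n$. On $[-r/2,10\sigma]$, define

$$\phi(t)=g^{-1}\Big(\frac1{2(1-t)}\Big)-\frac12.$$

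This function is $1/\kappa$-Lipschitz and satisfies

$$\phi(0)=0,\qquad |\phi|\le\frac{2r}\kappa,\qquad \phi(\pm r/2)=\pm(1+o(1))\frac r{4\kappa}.$$

For $U\in\mathcal A$, set $\Phi=\phi(M_\pm(U))$ and $L_\pm(U)=P/2+\Phi$. Then

$$g(L_\pm(U))=\tfrac12(I-M_\pm(U))^{-1}\quad\text{on }\mathbf 1^\perp.\tag{11}$$

Let $\Pi$ be the orthogonal projector onto the range of $U$. We show that $L_\pm(U)$ is a rescaled Laplacian whenever

$$\max_l\Pi_{ll}\le C_1\log n/n,\tag{12}$$

where $C_1$ is a large absolute constant.

The vector $f'=f-U(U^\top U)^{-1}z^\pm$ is orthogonal to every $u_j+z_j^\pm f$, and $\|f'-f\|\le4\sqrt\epsilon$. Thus $M_\pm f'=\pm\frac r2f$, which gives $\|(M_\pm\mp\frac r2I)f'\|\le2r\sqrt\epsilon$. Apply the Lipschitz bound on $\phi$ to $f'$, and the uniform bound on $\phi$ to $f-f'$. This yields

$$\|\Phi f-\phi(\pm r/2)f\|\le Cr\sqrt\epsilon.$$

Since $\phi(0)=0$, the range of $\Phi$ lies in the span of $f$ and the columns of $U$. So $\Phi$ has the form in Lemma 12, with

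$$\alpha=f^\top\Phi f=\pm(1+o(1))\frac r{4\kappa},\qquad v=\Pi\Phi f,\qquad N=\Pi\Phi\Pi.$$

By (9) and (12),

$$\|v\|_\infty\le Cr\sqrt{\epsilon\log n/n}=o(1/n),\qquad \max_{j,l}|N_{jl}|\le Cr\log n/n=o(1/n).$$

Lemma 12 now shows that $L_\pm(U)$ comes from a graph, and that for large $n$

$$\pm(x_1-x_2)\ge r/5.\tag{13}$$

**Step 3: Choosing the priors.** The component of $X$ along $\mathbf 1$ is independent of the rest, and its law is the same in all these models. We may therefore work on $\mathbf 1^\perp$ with $Y=\sqrt{2d}\,PX$. By (11), the columns of $Y$ are independent $\mathcal N(0,(I-M_\pm)^{-1})$ vectors. Write $S=YY^\top-dI$ on this space.

Let $\mathbb Q$ be the standard Gaussian law on $(\mathbf 1^\perp)^d$. Let $\pi$ be the law under which the columns of $U$ are independent $\mathcal N(0,I_{\mathcal V}/n)$ vectors. Define the possibly infinite measures

$$\Lambda_\pm(dU,dY)=\exp\big(\tfrac12\operatorname{tr}(M_\pm(U)S)\big)\,\pi(dU)\,\mathbb Q(dY).$$

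Put

$$\Theta=4C_0(\sqrt{nd}+n),\qquad \mathcal B=\{Y:\|S\|\le\Theta\},\qquad \omega=\sigma\Theta/n=O(\log^{-5/2}n).$$

*Sections at fixed $U\in\mathcal A$.* The section of $\Lambda_\pm$ is a finite multiple of the Gaussian law of $Y$ described above. Under that law, (G2) and (9) give

$$\|S\|\le2C_0(\sqrt{nd}+n)+20d\sigma\le\Theta$$

with probability $1-o(1)$, uniformly in $U\in\mathcal A$.

*Sections at fixed $Y\in\mathcal B$.* Let $S_0$ be the compression of $S$ to $\mathcal V$, and let $y$ be the projection of $Sf$ onto $\mathcal V$. Then

$$\tfrac12\operatorname{tr}(M_\pm S)=\tfrac a2f^\top Sf+\sum_j\Big(t_jz_j^\pm y^\top u_j+\tfrac{t_j}2u_j^\top S_0u_j\Big).\tag{14}$$

Since $\|t_jS_0\|\le\omega n$, this section is a finite multiple of the law of

$$u_j=t_jz_j^\pm V_jy+V_j^{1/2}\xi_j,\qquad V_j=(nI-t_jS_0)^{-1},$$

where the $\xi_j$ are independent standard Gaussian vectors in $\mathcal V$. Let $\Xi=[\xi_1,\dots,\xi_k]$. With probability $1-o(1)$, the singular values of $\Xi/\sqrt n$ are $1+o(1)$ by (G2), and

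$$\|U-\Xi/\sqrt n\|_F\le C\omega\big(1+\|\Xi\|_F/\sqrt n\big)=O(\omega\sqrt k)=o(1).$$

So $U\in\mathcal A$ with probability $1-o(1)$, uniformly in $Y\in\mathcal B$.

The sets $\mathcal A$ and $\mathcal B$ are compact, and the masses of the sections are continuous on them. Hence $\{U\in\mathcal A\}$ and $\{Y\in\mathcal B\}$ both have finite positive $\Lambda_\pm$-measure. By the two section estimates, their intersection carries a fraction $1-o(1)$ of each. The normalized restrictions of $\Lambda_\pm$ to these two events are therefore within $o(1)$ in total variation.

Define the prior $\pi_\pm$ as the $U$-marginal of the normalized restriction to $\{U\in\mathcal A\}$. Under this restriction, $Y$ given $U$ has exactly the Gaussian law prescribed by (11).

The prior is invariant under orthogonal transformations of $\mathcal V$, so the range of $U$ is a uniformly random $k$-dimensional subspace. Each $\Pi_{ll}$ is thus stochastically dominated by $\sum_{j\le k}w_j^2/\sum_{j\le n-2}w_j^2$, where the $w_j$ are independent standard normal variables. By (G1) and a union bound, (12) holds with probability $1-o(1)$. We condition $\pi_\pm$ on (12), which changes the law of $Y$ by $o(1)$. By Step 2, the conditioned priors are supported on graphs satisfying (13).

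**Step 4: Comparing the data laws.** Let $\mathbb P_\pm$ be the resulting laws of $Y$. By Step 3, $\mathbb P_\pm$ is within $o(1)$ in total variation of the probability measure proportional to $\mathbf 1_{\mathcal B}(Y)\,p_\pm(Y)\,\mathbb Q(dY)$. Here $p_\pm$ is obtained by integrating the exponential of (14) against $\pi$:

$$p_\pm(Y)=e^{af^\top Sf/2}\prod_j\det\Big(I-\frac{t_jS_0}n\Big)^{-1/2}\exp\Big(\frac12\sum_jt_j^2(z_j^\pm)^2\,y^\top V_jy\Big).$$

Only the last factor depends on the sign. Expanding each $V_j$ in a geometric series gives

$$\sum_jt_j^2(z_j^\pm)^2\,y^\top V_jy=\sum_{m\ge2}\Big(\sum_jt_j^m(z_j^\pm)^2\Big)\frac{y^\top S_0^{m-2}y}{n^{m-1}}.$$

By (10), the terms with $m\le k$ agree for the two signs. On $\mathcal B$, the $m$th term is at most $n\omega^m$ in absolute value. Since $k\ge\log n$ and $\omega\to0$,

$$\sup_{Y\in\mathcal B}\Big|\log\frac{p_+(Y)}{p_-(Y)}\Big|\le2n\omega^{k+1}=o(1).$$

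It follows that $\mathbb P_+$ and $\mathbb P_-$ are within $o(1)$ in total variation. Every rule therefore satisfies

$$\mathbb P_+(\hat s_1\le\hat s_2)+\mathbb P_-(\hat s_2\le\hat s_1)\ge1-o(1).$$

By (13), some graph in the support of one of the priors has $\mathbb P(\operatorname{res}(\hat s)\ge r/5)\ge1/2-o(1)$. This proves $R_\beta(n,d)\ge r/5$. ∎
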